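# The Spike Cost of Accuracy: A Rate-Distortion Law for Spiking Transformers via the Input Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many spikes does a spiking network need to reach a given accuracy? We answer this question, up to logarithmic factors, for Leaky Integrate-and-Fire networks with direct input and arbitrary spike processing, including attention. For **every log-concave input distribution**, the least mean squared error of recovering a linear feature with covariance eigenvalues $\lambda_k$ from $S$ expected spikes is governed by $\sum_k\lambda_k/m(S/k)^2$. Here $m$ is an explicit function of the number $T$ of timesteps and the number $L$ of layers that read the input (Theorems 3 and 10). The lower bound rests on an entropy inequality for hyperplane arrangements that counts *active* neurons: a firing rate $\rho$ saves at most a factor $O(\log^2(e/\rho))$, where region counting allows $1/\rho$ (Theorem 6). For every nonconstant smooth target on the cube, and with unlimited width, the optimal spike count is $\Theta(\varepsilon^{-1/L})$ without feedback and $\Theta(\varepsilon^{-1/(LT)})$ with lateral feedback (Theorem 12). These laws replace the $d_{\rm eff}/\varepsilon^2$ scaling recently proposed for spiking transformers.

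## I. Introduction

Spiking transformers [2], [3] are attractive because their energy use follows their spike count. Guo, Wu and Yiu [1] asked what spike budget a given accuracy requires, and why very few timesteps suffice. They proposed a rate-distortion bound $\Omega(L_f^2d_{\rm eff}/\varepsilon^2)$, where $L_f$ is the Lipschitz constant of the target and $d_{\rm eff}$ is a PCA dimension of the data. The bound was meant to hold for any learned representation.

Their argument assumes the variance of independent rate coding, which a network with direct input need not use. A bound for all representations faces a different obstacle: **a silent neuron conveys information and costs no spikes**. On a circle, for example, $O(1/\varepsilon)$ threshold neurons can cut off disjoint arcs and locate the input to within $\varepsilon$ with one spike. Counting neurons or regions therefore cannot determine the spike cost, and neither can PCA alone.

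We show that for log-concave inputs the PCA spectrum does determine it. There are four contributions.

**(C1) Explicit Circuits:** We construct LIF encoders in which each neuron is designed to fire at most once (Theorem 3).

**(C2) An Entropy Inequality for Sparse Codes:** A threshold layer with $S$ expected spikes and firing rate $\rho$ extracts at most $k\log(1+CS\log^2(e/\rho)/k)$ nats from a $k$-dimensional log-concave input (Theorem 6).

**(C3) The Spike-Distortion Law:** We prove a lower bound that matches (C1) up to logarithmic factors in the spike budget. It holds for every spectrum, depth and number of timesteps, with constants independent of the ambient dimension (Theorem 10). This is the main result.

**(C4) Exact Exponents:** For each smooth target, including softmax attention, we find the optimal order in $\varepsilon$ with no logarithmic loss. Timesteps enter the exponent only when there is feedback (Theorem 12).

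## II. Related Work

**SNN Expressivity.** Nguyen et al. [4] bound the neurons needed for approximation and count the input regions of discrete-time LIF networks. Yuan et al. [5] count interaction traces in spike-driven transformers. Kong et al. [6] show that the first-layer width limits the accuracy of Heaviside networks, and that input skip connections multiply the number of pieces across layers. Their result is the neuron-count counterpart of our exponent $1/L$. These bounds charge for every neuron, so they do not constrain the activity of a wide network.

**Energy and Sparse Coding.** Bounding information by the sum of single-neuron entropies is classical [7]; see [8] for a recent firing-rate floor of this kind. In our setting that argument gives spike bounds only logarithmic in $1/\varepsilon$. Cover's cell count [9] gives polynomial bounds, but loses the factor $1/\rho$. Theorem 6 keeps the polynomial dependence and reduces the loss to $\log^2(e/\rho)$. Uchizawa, Douglas and Maass [10] study the number of active gates in Boolean threshold circuits.

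**Quantization with Feedback.** Nonadaptive quantization of linear measurements has error at least inversely proportional to their number [11], while adaptive thresholds give exponential decay [12]. Predictive spiking networks [13] and few-spike neurons [14] also exploit feedback. Our construction is successive approximation in this tradition. The main novelty is the converse.

**Convex Geometry.** We use random sampling in the manner of Clarkson and Shor [15], localization by repeated bisection [16], [17], and the slicing theorem of Klartag and Lehec [18].

## III. Preliminaries

### A. Notation

An input of $n$ tokens in dimension $d$ is a vector $X\in\mathbb R^p$, with $p=nd$. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, all in nats. The letters $c,C$ denote positive absolute constants that may change between occurrences. A *halfspace* may be open, closed, empty or the whole space.

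### B. Spiking Neuron Model

We use the LIF dynamics of [1], with leak $\beta\in(0,1]$, threshold $v_{\rm th}>0$ and $u_0=s_0=0$:
$$u_t=\beta u_{t-1}+\langle w,X\rangle+c_t-v_{\rm th}s_{t-1},\qquad s_t=\mathbf 1[u_t\ge v_{\rm th}].$$
A neuron that receives the analog input in this way is a *sensing neuron*. The *control current* $c_t$ collects its bias and its input from other neurons.

### C. Spiking Networks

**Definition 1 (Network).** A network has $N$ sensing neurons in at most $L$ layers, each run for $T$ steps. Each control current is an arbitrary function of $t$ and of earlier spikes of sensing neurons.

- In a *feedforward* network, the earlier spikes are the complete spike trains of lower layers.
- In a *recurrent* network, the $LT$ pairs (layer, step) are executed in a fixed order, increasing in $t$ within each layer. The earlier spikes are those of all preceding pairs.

The output is an arbitrary function of the record $\mathbf S$ of all sensing spikes. Their number is $\mathcal N$.

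Every module that sees only spikes, such as spiking attention or an MLP, is absorbed into the controls and the output. Its size is unrestricted and its spikes are not charged, so a lower bound on $\mathcal N$ also bounds the total spike count. Spikformer [2] is feedforward with $L=1$. Linear shortcuts that carry the input to later layers increase $L$. Lateral connections among sensing neurons make the network recurrent.

**Definition 2 (Resolution and Distortion).** Put
$$m_{\rm rec}(s)=\Big(1+\frac{s}{LT}\Big)^{LT},\qquad m_{\rm ff}(s)=\min\Big\{\Big(1+\frac{Ts}{L}\Big)^{L},\,m_{\rm rec}(s)\Big\}.$$
We write $m$ for the function that matches the network type. It is increasing, $\log m$ is concave, and $m(s)\le e^s$. For a linear feature $U=AX$ whose covariance has nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put
$$D(S)=\sum_k\frac{\lambda_k}{m(S/k)^2}.$$
Taking $A$ to be the identity gives the PCA spectrum of the input.

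### D. Regularity Conditions

**Assumption 1.** The law of $X$ is log-concave.

This covers all Gaussians and the uniform law on any convex body. We use four published facts.

- **(F1)** Linear images, conditioning on convex sets of positive probability, and weak limits preserve log-concavity. A log-concave law has a log-concave density on the affine hull of its support [19].
- **(F2)** A log-concave density $g$ on $\mathbb R^k$ with mean $0$ satisfies $-\log g(0)\le h(g)\le k-\log g(0)$ [20].
- **(F3)** A real log-concave $Z$ of variance $1$ has density at most $1$, and $\mathbb P(|Z-\mathbb EZ|>t)\le e^{1-t}$ [21]. Every nonnegative log-concave $Z$ satisfies $\mathbb EZ^2\le2(\mathbb EZ)^2$ [22].
- **(F4)** A log-concave $W\in\mathbb R^k$ with identity covariance has $h(W)\ge-Ck$. This is the entropy form of the slicing theorem [18], [20].

## IV. Spike Circuit Constructions

Our circuits run layer by layer and work for any given $\beta$ and $v_{\rm th}$. Their controls and readouts are affine in earlier spikes, with biases that depend on $t$.

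**Lemma 1 (Single-Spike Comparators).** *Let $y$ be an affine function of the input and of earlier spikes, confined to a bounded range.*

*(a) Suppose the spikes in $y$ belong to lower layers. For any $\vartheta_1,\dots,\vartheta_T$, some sensing neuron fires at the first $t$ with $y\ge\vartheta_t$, if there is one, and at no other step.*

*(b) Fix $t$. Suppose $y$ may also involve neurons of the same layer, each able to fire only at one known step before $t$. For any $\vartheta$, some sensing neuron fires at step $t$ exactly when $y\ge\vartheta$, and is otherwise silent.*

*Proof.* The contribution of the biases to $(u_1,\dots,u_T)$ is an invertible triangular linear function of the biases, so we may prescribe it freely. Put $\zeta_t=1+\beta+\dots+\beta^{t-1}$.

(a) Supply the constant current $\eta y$ with $\eta>0$. Choose the biases so that, without resets, $u_t=v_{\rm th}+\eta\zeta_t(y-\vartheta_t)$. The first spike is then as required. It lowers every later potential by at least $v_{\rm th}\beta^T$, which prevents further spikes when $\eta$ is small.

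(b) A spike at step $t'<t$, sent with unit delay through a synapse of weight $\omega\beta^{-(t-t'-1)}$, contributes $\omega$ to $u_t$. Supply the same-layer terms of $y$ in this way. Supply the remaining terms, divided by $\zeta_t$, as a constant current. Make the bias contribution $v_{\rm th}-\vartheta$ at step $t$ and sufficiently negative at all other steps. ∎

**Lemma 2 (Scalar Encoder).** *Let $\xi$ be an affine function of $X$ with mean $0$ and variance $1$, and let $s\ge1$. For each network type there is a network with $N\le Cs^2$, $\mathbb E\mathcal N\le Cs$ and $\mathbb E(\hat\xi-\xi)^2\le3/m(s)^2$.*

*Proof.* **Stage 1 (Parameters):** Let $(r,P)=(L,T)$ in the feedforward case and $(r,P)=(LT,1)$ in the recurrent case. Lemma 1 provides $r$ successive rounds, in each of which a neuron scans $P$ thresholds and fires at most once. Put
$$r'=\min(r,\lceil s\rceil),\qquad J=\lceil s/r'\rceil+2,\qquad b=JP.$$
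Then $r'J\le7s$. If $r'=r$, then $b\ge1+Ps/r$. Otherwise $b^{r'}\ge3^s$. In both cases $b^{r'}\ge m(s)$.

**Stage 2 (One Digit):** In a bank of $J'$ neurons reading $y$, neuron $i\in\{0,\dots,J'-1\}$ scans the thresholds $iP+P,\dots,iP+1$ in that order. Give a spike at threshold $iP+j$ the value $j$. Subtracting the total value of a second bank reading $-y$ yields
$$Q(y)=\operatorname{sign}(y)\min(\lfloor|y|\rfloor,J'P).$$
The two banks together emit at most $\min(J',1+|y|/P)$ spikes.

**Stage 3 (Refinement):** Starting from $\hat\xi_0=0$, set
$$\hat\xi_j=\hat\xi_{j-1}+b^{-j}Q\big(b^j(\xi-\hat\xi_{j-1})\big),\qquad j=1,\dots,r'.$$
Use $J'=aJ$ in the first round and $J'=J$ afterwards. By (F3), we can choose an integer $2\le a\le Cs$ with $\mathbb E[\xi^2;|\xi|>a]\le e^{-2s}$.

Always $|\xi-\hat\xi_j|\le|\xi|$. If $|\xi|\le a$, induction gives $|\xi-\hat\xi_j|<b^{-j}$. The mean squared error is therefore at most $2/m(s)^2$. The expected spike count is at most $1+J\,\mathbb E|\xi|+(r'-1)J\le8s$.

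Lemma 1 implements this scheme exactly on any bounded range of $\xi$. The neuron count and the readout do not depend on that range. By dominated convergence, a large enough range gives the stated bounds. ∎

**Theorem 3 (Achievability).** *Under Assumption 1, for any budgets $s_1,\dots,s_{k_0}\ge1$ and either network type, there is a network with $N\le C\sum s_k^2$, $\mathbb E\mathcal N\le C\sum s_k$ and*
$$\mathbb E\|\hat U-U\|^2\le3\sum_{k\le k_0}\frac{\lambda_k}{m(s_k)^2}+\sum_{k>k_0}\lambda_k.$$
*In particular, for each $S\ge1$ there is one with $N\le CS^2$, $\mathbb E\mathcal N\le CS\log(2S)$ and mean squared error at most $e^2D(S)$.*

*Proof.* Apply Lemma 2 in parallel to the first $k_0$ standardized principal components of $U$, and replace the others by their means. For the last claim take $s_k=S/k$ for $k\le S$, and note that $m(S/k)\le e$ for $k>S$. ∎

For a target $g(U)$ with $g$ being $L_f$-Lipschitz, the output $g(\hat U)$ multiplies the squared error by at most $L_f^2$. It can be produced with one further spike and a linear readout, using a lookup layer with one neuron for each possible record.

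## V. Spike-Count Lower Bounds

We first bound the entropy of one threshold layer. The plan is to reveal a random sample of its bits, and then a noisy copy of the input. The sample confines the input to a cell in which the remaining hyperplanes have small total surface area. The noisy copy then settles most of the remaining bits.

Let $\nu$ have a log-concave density $\psi$ on $\mathbb R^k$, and let $Z$ be the signed distance to a hyperplane $\Pi$. Say that $\Pi$ *cuts* $\nu$ if both sides have positive mass. In that case put
$$\gamma(\nu,\Pi)=\operatorname{sd}_\nu(Z)\int_\Pi\psi,$$
and otherwise put $\gamma=0$. For a cutting hyperplane, $\gamma$ is the density of $Z/\operatorname{sd}(Z)$ at $0$. Thus $\gamma\le1$ by (F3).

**Lemma 4 (Surface Budget).** *Let $X\sim\nu$, and let $\Pi_1,\dots,\Pi_M$ be hyperplanes. Independently of $X$, let $R$ contain each index independently with probability $q>0$. Let $\nu_{R,X}$ be $\nu$ conditioned on the cell containing $X$ in the arrangement $(\Pi_i)_{i\in R}$. Then*
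$$\mathbb E\sum_{i=1}^M\gamma(\nu_{R,X},\Pi_i)\le\frac{\sqrt2\,k}{q}.$$

*Proof.* **Step 1 (One Cell):** Let $K$ be an open convex polyhedron with $\nu(K)>0$. Let $a_F$ be the distance from its $\nu$-centroid to the hyperplane of a facet $F$. We claim that
$$\sum_Fa_F\int_F\psi\le k\,\nu(K).\tag{1}$$
Move the centroid to $0$. Log-concavity gives $\psi(tx)\ge\psi(x)^t\psi(0)^{1-t}$ for $0<t<1$, and also $\log\psi(0)\ge\mathbb E[\log\psi(X)\mid K]$. By Jensen's inequality,
$$\nu(tK)\ge t^k\nu(K)\,\mathbb E\big[(\psi(0)/\psi(X))^{1-t}\mid K\big]\ge t^k\nu(K).$$
The sets $\{\tau y:y\in F,\ t<\tau<1\}$ lie in $K\setminus tK$ and are disjoint up to null sets. Hence
$$\sum_Fa_F\int_t^1\tau^{k-1}\int_F\psi(\tau y)\,dy\,d\tau\le(1-t^k)\nu(K).$$
Divide by $1-t$ and let $t\uparrow1$. Since $\liminf_{\tau\uparrow1}\psi(\tau y)\ge\psi(y)$, Fatou's lemma gives (1).

**Step 2 (Removing One Hyperplane):** Fix $R$ and write $\Gamma_i(R)=\mathbb E_X\gamma(\nu_{R,X},\Pi_i)$. Suppose $i\in R$, and that $\Pi_i$ divides a cell $K'$ of $R\setminus\{i\}$ into cells $K^+,K^-$ of positive mass, with common facet $F$.

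The centroid of $K^\pm$ is at distance $a^\pm=\mathbb E[|Z|\mid K^\pm]$ from $\Pi_i$. Applying (F3) on each side gives $\operatorname{sd}(Z\mid K')\le\sqrt2(a^++a^-)$. Thus $K'$ contributes at most $\sqrt2(a^++a^-)\int_F\psi$ to $\Gamma_i(R\setminus\{i\})$.

Each pair of a cell of $R$ and one of its facets arises at most once in this way, since a repeated hyperplane divides no cell. Summing (1) over cells gives
$$\sum_{i\in R}\Gamma_i(R\setminus\{i\})\le\sqrt2\,k.$$

**Step 3 (Sampling):** We have $\Gamma_i(R)=0$ when $i\in R$, and $R\setminus\{i\}$ is independent of the event $i\in R$. Therefore
$$\mathbb E\sum_i\Gamma_i(R)\le\mathbb E\sum_i\Gamma_i(R\setminus\{i\})=\frac1q\,\mathbb E\sum_{i\in R}\Gamma_i(R\setminus\{i\})\le\frac{\sqrt2\,k}q.\qquad∎$$

Below we use two standard bounds on binary entropy: $h_2(x)\le x\log(e/x)$ and $h_2(x)\le2\sqrt{x(1-x)}$.

**Lemma 5 (One Bit after a Noisy Observation).** *Let $Z$ be log-concave with variance $1$, density $g$ and $0<\mathbb P(Z>0)<1$. Put $\gamma=g(0)$, and let $G$ be an independent standard Gaussian. For every $\sigma>0$,*
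$$H(\mathbf 1[Z>0]\mid Z+\sigma G)\le C\sigma\gamma\log(e/\gamma).$$

*Proof.* The concave function $\log g$ has a supporting line at $0$. After reflecting $Z$ if necessary, $g(z)\le\gamma e^{-\kappa z}$ for some $\kappa\ge0$. Let $g_\pm$ be the subprobability densities of $Z+\sigma G$ on the events $\pm Z>0$:
$$g_\pm(\sigma v)=\mathbb E\big[g(\sigma(v+G));\ \pm(v+G)>0\big].$$
The conditional entropy equals $\int(g_++g_-)\,h_2\big(g_+/(g_++g_-)\big)$.

**Case 1 ($\kappa\sigma\le1$):** With $\Phi$ the Gaussian distribution function,
$$g_+(\sigma v)\le\gamma\Phi(v),\qquad g_-(\sigma v)\le\gamma e^{1/2-v}\Phi(1-v).$$
The entropy is at most $2\int\sqrt{g_+g_-}\le C\sigma\gamma$.

**Case 2 ($\kappa\sigma>1$):** Now $g_+(\sigma v)\le\gamma a(v)$, where $a\le1$ is the density of the sum of a standard exponential variable and an independent standard Gaussian. By (F3), $g_++g_-\le1$, so the integrand is at most $g_+\log(e/g_+)$. The function $x\log(e/x)$ increases on $[0,1]$. Hence the entropy is at most $\sigma\gamma(\log(e/\gamma)+h(a))$, and $h(a)\le\frac12\log(4\pi e)$. ∎

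**Theorem 6 (Entropy of Sparse Threshold Codes).** *Let $X$ be log-concave and supported on an affine subspace of dimension at most $k$, where $k\ge1$. Let $\mathbf B=(B_1,\dots,B_M)$ be the indicators that $X$ lies in $M$ given halfspaces. For any $\rho\in(0,1]$, put $\Lambda=\log(e/\rho)$ and $\bar S=\rho M+\sum_i\mathbb EB_i$. Then*
$$H(\mathbf B)\le k\log\Big(1+\frac{C\Lambda^2\bar S}{k}\Big).$$

*Proof.* The right side increases in $k$ and in $\bar S$. We may therefore assume that $X$ has a density on $\mathbb R^k$ and that no bit is almost surely constant.

**Step 1 (Small Budgets):** From $1+\log y\le y$ we obtain
$$x\log(e/x)\le x\log(1/\rho)+\rho.\tag{2}$$
Hence $H(\mathbf B)\le\sum_iH(B_i)\le\Lambda\bar S$. If $\Lambda\bar S\le k$, this is at most $k\log(1+2\Lambda\bar S/k)$, and we are done. Otherwise put $q=k/(\Lambda\bar S)<1$ and $\sigma=q/\Lambda$.

**Step 2 (Revealing a Sample):** Draw $R$ as in Lemma 4, and let $V=(R,\mathbf B_R)$. Then
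$$I(\mathbf B;V)=H(\mathbf B_R\mid R)\le q\Lambda\bar S=k.$$

**Step 3 (Revealing a Noisy Input):** Let $\Sigma_V=\operatorname{Cov}(X\mid V)$ and $Y=X+\sigma\Sigma_V^{1/2}G$, where $G$ is an independent standard Gaussian vector. Since Gaussians maximize entropy for a given covariance,
$$I(\mathbf B;Y\mid V)\le I(X;Y\mid V)\le\tfrac k2\log(1+\sigma^{-2})\le k\log(2/\sigma).$$

**Step 4 (Remaining Bits):** Given $V$, the law of $X$ is the log-concave measure $\nu_{R,X}$. Let $Z_i$ be the signed distance from $X$ to the $i$th boundary hyperplane $\Pi_i$. The signed distance from $Y$ is $Z_i$ plus independent Gaussian noise of standard deviation $\sigma\operatorname{sd}(Z_i\mid V)$.

Put $\gamma_i=\gamma(\nu_{R,X},\Pi_i)$. If $\Pi_i$ does not cut $\nu_{R,X}$, then $B_i$ is already determined. Lemma 5, inequality (2) and Lemma 4 give
$$H(\mathbf B\mid V,Y)\le C\sigma\,\mathbb E\sum_i\gamma_i\log\frac e{\gamma_i}\le C\sigma\Big(\frac{\sqrt2\,\Lambda k}{q}+\rho M\Big)\le Ck.$$
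Adding Steps 2–4 yields $H(\mathbf B)\le k\log(C/\sigma)=k\log(C\Lambda^2\bar S/k)$. ∎

The next lemma is Yang's monotonicity argument [23, Theorem 6], applied to the drive in place of the initial potential.

**Lemma 7 (Monotone Spike Counts).** *For fixed controls $c_1,\dots,c_T$, each count $n_t=s_1+\dots+s_t$ is nondecreasing in $\langle w,X\rangle$.*

*Proof.* Mark the trajectory with the larger drive by primes, and put $\Delta_t=n_t'-n_t$. We show by induction that $\Delta_{t-1}\ge0$ and $u'_t-u_t\ge-v_{\rm th}\Delta_{t-1}$. Both hold at $t=1$. If $\Delta_{t-1}=0$, then $s'_t\ge s_t$, so $\Delta_t\ge0$ in every case. Moreover,
$$u'_{t+1}-u_{t+1}\ge-\beta v_{\rm th}\Delta_{t-1}-v_{\rm th}(\Delta_t-\Delta_{t-1})\ge-v_{\rm th}\Delta_t.\qquad∎$$

**Theorem 8 (Entropy of the Spike Record).** *Let $X,k,\rho,\Lambda$ be as in Theorem 6. For any network, with $\bar S=\mathbb E\mathcal N+\rho NT$,*
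$$H(\mathbf S)\le k\log m(C\Lambda^2\bar S/k).$$

*Proof.* **Step 1 (Recurrent Networks):** Reveal the $LT$ pairs in execution order. Given the preceding spikes, each current potential is affine in $X$, so each current spike indicates a halfspace. By induction, every history confines $X$ to a convex set. Its conditional law is therefore log-concave.

Apply Theorem 6 conditionally in each round. The conditional budgets have expectations that sum to $\bar S$. The chain rule and concavity of the logarithm give
$$H(\mathbf S)\le kLT\log\Big(1+\frac{C\Lambda^2\bar S}{kLT}\Big).$$

**Step 2 (Feedforward Networks):** Step 1 still applies. Alternatively, reveal one complete layer at a time. Given the lower layers, all controls in the current layer are fixed.

By Lemma 7, the events $\{n_t\ge j\}$, for $1\le j\le t\le T$, are at most $T^2$ halfspaces per neuron. Their indicators determine the spike train and are determined by it, so histories are again convex. Their probabilities sum to $\sum_t\mathbb En_t\le T\,\mathbb En_T$. There are now $L$ rounds with total expected budget at most $T\bar S$, which gives
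$$H(\mathbf S)\le kL\log\Big(1+\frac{C\Lambda^2T\bar S}{kL}\Big).\qquad∎$$

## VI. Input-Dependent Bounds

Theorem 8 involves the dimension of the whole input. To reach the spectrum, we need a similar bound for each $k$-dimensional feature, although neurons may read all $p$ coordinates. Conditioning on the other coordinates can reveal too much, because principal components need not be independent. We use localization instead.

**Lemma 9 (Localization at Small Information Cost).** *Let $X$ be log-concave, and let $W\in\mathbb R^k$ be an affine image of $X$ with mean $0$ and identity covariance. There is a $\sigma$-field $\mathcal F$ with $I(W;\mathcal F)\le k$ such that, almost surely, the law of $X$ given $\mathcal F$ is log-concave and supported on an affine subspace of dimension at most $k$.*

*Proof.* We may assume that $X$ has a density on $\mathbb R^p$. If $p=k$, take the trivial $\sigma$-field. Suppose $p>k$.

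**Step 1 (Bisection):** Starting from $\mathcal P_0=\{\mathbb R^p\}$, we build nested finite partitions into convex cells $K$ of positive probability with $\mathbb E[W\mid K]=0$. Let $x_K$ and $\Sigma_K$ be the conditional mean and covariance of $X$ on $K$. On the unit sphere in the span of the top $k+1$ eigenvectors of $\Sigma_K$, the map
$$\theta\mapsto\mathbb E\big[W;\ X\in K,\ \langle\theta,X-x_K\rangle>0\big]\in\mathbb R^k$$
is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $\theta$. Split $K$ by the sign of $Z=\langle\theta,X-x_K\rangle$. Both halves have positive probability, and $W$ has mean zero on each. Splitting every cell of $\mathcal P_j$ defines $\mathcal P_{j+1}$.

**Step 2 (Dimension):** Let $\ell_K$ be the $(k+1)$st largest eigenvalue of $\Sigma_K$. Conditionally on $K$, the split lowers the expected trace of the covariance by at least
$$\mathbb E\big[\mathbb E[Z\mid\operatorname{sign}Z]^2\big]\ge\tfrac12\mathbb EZ^2\ge\tfrac12\ell_K,$$
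where we used (F3) on each half. The initial trace is finite, so $\sum_{K\in\mathcal P_j}\mathbb P(K)\ell_K\to0$.

Let $\mathcal F$ be generated by all the partitions. By martingale convergence, almost surely the conditional laws converge weakly to the law given $\mathcal F$, and their covariances converge to its covariance. The limit is log-concave by (F1), and its covariance has rank at most $k$.

**Step 3 (Information):** Let $g$ and $g_K$ be the log-concave densities of $W$ and of $W$ given $K$. Each has mean $0$, so each is continuous at $0$. Hence $g(0)=\sum_{K\in\mathcal P_j}\mathbb P(K)g_K(0)$. By (F2) and Jensen's inequality,
$$h(W\mid\mathcal P_j)\ge-\sum_K\mathbb P(K)\log g_K(0)\ge-\log g(0)\ge h(W)-k.$$
Thus $I(W;\mathcal F)=\lim_jI(W;\mathcal P_j)\le k$. ∎

**Theorem 10 (Spike-Distortion Law).** *Let $X$ be log-concave, $U=AX$ and $S>0$. Consider any network with $\mathbb E\mathcal N\le S$, and put $\rho=\min(1,S/(NT))$ and $\Lambda=\log(e/\rho)$. Its output satisfies*
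$$\boxed{\ \mathbb E\|\hat U-U\|^2\ \ge\ c\,D(C\Lambda^2S).\ }$$
*Conversely, for $S\ge1$, error at most $e^2D(S)$ is attained with $CS\log(2S)$ expected spikes and $CS^2$ neurons.*

*Proof.* The converse is Theorem 3.

**Step 1 (Information about a Feature):** Let $W$ and $\mathcal F$ be as in Lemma 9. Apply Theorem 8 conditionally on $\mathcal F$, keeping $\rho$ fixed. The conditional budgets have mean $\mathbb E\mathcal N+\rho NT\le2S$. Since $\log m$ is concave,
$$I(W;\mathbf S)\le I(W;\mathcal F)+H(\mathbf S\mid\mathcal F)\le k+k\log m(C\Lambda^2S/k).\tag{3}$$

**Step 2 (Spectrum of the Error):** Let $\xi$ be the vector of standardized principal components of $U$. Let $\delta_1^2\le\delta_2^2\le\cdots$ be the eigenvalues of $E=\mathbb E\operatorname{Cov}(\xi\mid\mathbf S)$. Take $W$ to be the coordinates of $\xi$ along the first $k$ eigenvectors of $E$.

The Gaussian entropy bound gives $h(W\mid\mathbf S)\le\frac k2\log(2\pi e\delta_k^2)$, while (F4) gives $h(W)\ge-Ck$. Comparing with (3), we get
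$$\delta_k\ge\frac{c}{m(C\Lambda^2S/k)}\qquad\text{for every }k.$$

**Step 3 (Total Error):** The conditional mean is the best estimate of $U$. The $\lambda_k$ decrease and the $\delta_k$ increase, so the trace rearrangement inequality gives
$$\mathbb E\|\hat U-U\|^2\ge\operatorname{tr}\big(\operatorname{diag}(\lambda)E\big)\ge\sum_k\lambda_k\delta_k^2\ge c\,D(C\Lambda^2S).\qquad∎$$

**Definition 3 (Effective Dimension).** Following [1], let $d_{\rm eff}(\varepsilon)$ be the least $k$ with $\sum_{j>k}\lambda_j\le\varepsilon^2$.

**Corollary 11 (Role of the Effective Dimension).** *Under Assumption 1, the following orders of expected spike count are sufficient, and are necessary up to the factor $\Lambda^2$.*

*(a) Suppose $U$ has $k_0$ equal nonzero eigenvalues. For relative root mean squared error $\delta\le c$, the order is*
$$k_0\,LT\big(\delta^{-1/(LT)}-1\big)\qquad\text{(recurrent)},$$
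$$k_0\Big[\frac LT\big(\delta^{-1/L}-1\big)+LT\big(\delta^{-1/(LT)}-1\big)\Big]\qquad\text{(feedforward)}.$$

*(b) Fix $L$, $T$ and $\alpha>1$. Put $r=L$ for feedforward networks and $r=LT$ for recurrent ones. Suppose $\lambda_k\asymp k^{-\alpha}$, with rank at least a sufficiently large multiple of $\varepsilon^{-2/(\alpha-1)}$. For small root mean squared error $\varepsilon$, the order, up to powers of $\log(1/\varepsilon)$, is*
$$d_{\rm eff}(\varepsilon)+\varepsilon^{-1/r}.$$

*Proof.* (a) The displayed quantities are comparable to $k_0\,m^{-1}(1/\delta)$, where $m^{-1}$ is the inverse function. For small $\delta$, changing $\delta$ by a constant factor changes them by at most a constant factor, uniformly in $L$ and $T$. For sufficiency, use equal budgets in Theorem 3. For necessity, keep the terms $k\ge k_0/2$ in Theorem 10.

(b) Here $m(s)\asymp(1+s)^r$ and $d_{\rm eff}(\varepsilon)\asymp\varepsilon^{-2/(\alpha-1)}$. Splitting the sum at $k=S$ gives $D(S)=O(S^{1-\alpha}+S^{-2r}\log(2S))$ for $S\ge1$. In the other direction, $D(S)$ is at least $\lambda_1/m(S)^2$ and at least $e^{-2}\sum_{k>S}\lambda_k$. Apply Theorem 10. ∎

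For power-law data, the costs of dimension and of precision therefore **add**, whereas the bound proposed in [1] multiplies them.

## VII. Characterization of the Accuracy Exponent

For a fixed target, all logarithmic factors and all dependence on width can be removed.

**Theorem 12 (Exact Exponents).** *Let $X$ be uniform on $[0,1]^p$, and let $f$ be a nonconstant $C^1$ map on the cube. Fix $L$ and $T$. As $\varepsilon\to0$, the infimum of $\mathbb E\mathcal N$ over networks of any width that approximate $f$ within $\varepsilon$ is*
$$\Theta(\varepsilon^{-1/L})\ \text{(feedforward)},\qquad\Theta(\varepsilon^{-1/(LT)})\ \text{(recurrent)}.$$
*This holds for both uniform and root mean squared error, with constants depending on $f,p,L,T$.*

*Proof.* Let $r=L$ or $r=LT$, according to the type.

**Step 1 (Upper Bound):** Each standardized coordinate is bounded by $\sqrt3$. The circuit of Lemma 2 therefore recovers it with uniform error at most $1/m(s)=O(s^{-r})$. Take $s\asymp\varepsilon^{-1/r}$ and apply $f$ to the reconstruction, which lies in the cube because the circuit rounds toward the mean.

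**Step 2 (A Width-Free Entropy Bound):** Let $v$ be uniform on $[0,1]$, and consider half-lines of total probability $S$. For $j\ge1$, the set where $2^{-j-1}<\min(v,1-v)\le2^{-j}$ has probability $2^{-j}$. It contains at most $2^{j+1}S$ endpoints, and so carries at most $2^{j+1}(1+S)$ patterns of positive probability. Revealing $j$ first shows that the pattern has entropy at most $\log(32(1+S))$.

Use this bound in place of Theorem 6 in the proof of Theorem 8. For an input uniform on a segment, it gives
$$H(\mathbf S)\le r\log\big(32(1+T\,\mathbb E\mathcal N)\big).\tag{4}$$

**Step 3 (Lower Bound):** After relabeling, there is a box $\mathcal Q$ of positive volume on which $|\partial_1f_1|$ is bounded below. Condition throughout on $X\in\mathcal Q$. This multiplies the expected spike count and squared error by at most a constant.

Write $X'=(X_2,\dots,X_p)$. Then $h(f_1(X)\mid X')\ge-O(1)$ and $h(f_1(X)\mid\mathbf S,X')\le\log\varepsilon+O(1)$. Hence $H(\mathbf S\mid X')\ge\log(1/\varepsilon)-O(1)$. Averaging (4) over $X'$ by concavity gives $\mathbb E\mathcal N=\Omega(\varepsilon^{-1/r})$. ∎

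The theorem applies to $f(\mathbf X)=\operatorname{softmax}(\mathbf X\mathbf X^\top)\mathbf X$, the test function of [1]. With direct input, $O(1/\varepsilon)$ spikes suffice already at $L=T=1$, including the lookup spike. The $\Omega(\varepsilon^{-2})$ bound therefore does not extend to general representations.

## VIII. Design Rules for Practitioners

These rules follow from Corollary 11 and hold up to its constants and logarithmic factors.

1. **One feedforward sensing layer:** For $k_0$ equally important features, spikes times timesteps must be of order at least $k_0/\delta$. No downstream attention module can lower this cost.
2. **Lateral feedback:** A few timesteps capture most of the benefit. At $\delta=10^{-2}$ and $L=1$, the per-feature expression $T(\delta^{-1/T}-1)$ is $99$ at $T=1$, about $8.6$ at $T=4$, and about $4.6$ as $T\to\infty$.
3. **Input shortcuts:** Depth improves the exponent only through layers that receive the analog input.
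4. **Slowly decaying spectra:** If $\lambda_k\asymp k^{-\alpha}$ with $1<\alpha\le3$, one sensing layer and one timestep already attain the optimal order $d_{\rm eff}(\varepsilon)$. For larger $\alpha$, it suffices to have $r\ge(\alpha-1)/2$.

## IX. Discussion

Some geometric hypothesis is necessary in Theorem 10. The circle from the introduction needs one spike and $O(1/\varepsilon)$ neurons. At the same width and $L=T=1$, a Gaussian with the same covariance needs $\Omega(\varepsilon^{-1}/\log^2(1/\varepsilon))$ spikes.

Some dependence on sparsity is also necessary. For a uniform scalar input, the feedforward circuit of Lemma 2 with $L=s=1$ has $O(1)$ neurons and spikes, and error $O(1/T)$. Here $\Lambda=\log T+O(1)$. Since $m(s)\le e^s$, the factor $\Lambda^2$ cannot be replaced by $o(\Lambda)$.

**Limitations.** The optimal power of $\Lambda$, between $1$ and $2$, remains open, as does the need for the factor $\log(2S)$. The results concern static inputs and approximation error rather than classification accuracy, and we report no experiments. Nonlinear analog processing before the sensing neurons, such as layer normalization, is outside the model. We count spikes rather than synaptic operations. The constructions use time-dependent biases and exact real weights, and the lookup layer for a nonlinear target can be exponentially large. The lower bounds allow all three of these resources.

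## X. Conclusion

For log-concave inputs, the spike cost of recovering any linear feature is determined, up to logarithmic factors, by its spectrum through $D(S)=\sum_k\lambda_k/m(S/k)^2$. This confirms the view of [1] that effective dimension governs efficiency, and corrects the dependence on accuracy. Sparse firing saves only logarithmic factors, while input shortcuts and lateral feedback change the exponent.

## References

[1] D. Guo, J. Wu, and S. M. Yiu, "Closing the theory-practice gap in spiking transformers via effective dimension," arXiv:2604.15769, 2026.

[2] Z. Zhou et al., "Spikformer: When spiking neural network meets transformer," *ICLR*, 2023.

[3] M. Yao et al., "Spike-driven transformer," *NeurIPS*, 2023.

[4] D. A. Nguyen, E. Araya, A. Fono, and G. Kutyniok, "Time to spike? Understanding the representational power of spiking neural networks in discrete time," *ICML*, 2025.

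[5] X. Yuan, X. Peng, J. Zhang, X. Liu, and H. Xiong, "How expressive are spike-driven transformers? An image-capped finite-trace analysis," arXiv:2612.33955, 2026.

[6] I. Kong, J. Chen, S. Langer, and J. Schmidt-Hieber, "On the expressivity of deep Heaviside networks," arXiv:2505.00110, 2025.

[7] W. B. Levy and R. A. Baxter, "Energy efficient neural codes," *Neural Comput.*, 1996.

[8] Z. Wang, "The sparsity ceiling: Where spiking networks can and cannot trade activity for energy," arXiv:2607.26648, 2026.

[9] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, 1965.

[10] K. Uchizawa, R. Douglas, and W. Maass, "On the computational power of threshold circuits with sparse activity," *Neural Comput.*, 2006.

[11] V. K. Goyal, M. Vetterli, and N. T. Thao, "Quantized overcomplete expansions in $\mathbb R^N$: Analysis, synthesis, and algorithms," *IEEE Trans. Inf. Theory*, 1998.

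[12] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inf. Theory*, 2017.

[13] M. Boerlin, C. K. Machens, and S. Denève, "Predictive coding of dynamical variables in balanced spiking networks," *PLoS Comput. Biol.*, 2013.

[14] C. Stöckl and W. Maass, "Optimized spiking neurons can classify images with high accuracy through temporal coding with two spikes," *Nat. Mach. Intell.*, 2021.

[15] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, 1989.

[16] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Struct. Algorithms*, 1993.

[17] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, 2003.

[18] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, 2025.

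[19] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*. AMS, 2014.

[20] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Trans. Inf. Theory*, 2011.

[21] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, 2007.

[22] S. Karlin, F. Proschan, and R. E. Barlow, "Moment inequalities of Pólya frequency functions," *Pacific J. Math.*, 1961.

[23] D. Yang, "Hard resets compose: Exact time-parallel spiking neurons via piecewise-affine map scans," arXiv:2612.11799, 2026.
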